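\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[text={425pt,650pt},centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inte}{\operatorname{int}}

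\begin{document}

\title[Wrong limits of Newton's method]{Newton's Method for Fully Nonlinear Parabolic Equations: Wrong Limits and a Sharp Cordes Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Newton's method need not converge globally for smooth, uniformly parabolic, nonconvex equations $u_t=F(x,Du,D^2u)$.
In every dimension $n\ge2$, we construct an operator $F(D^2u)$, linear outside a compact set, and a smooth initial guess for which no subsequence of the iterates converges to the solution.
For $n\ge5$, the iterates can converge geometrically to a wrong limit.
Such examples exist with $|D_XF-I|<\delta$, in the Frobenius norm, for every $\delta>1/3$.
The constant is sharp: if $\delta<1/3$, $D_pF$ is bounded, and a classical solution exists, then the iterates converge to it geometrically in Sobolev norms.
For operators $F(D^2u)$ that are linear outside a compact set and $n\ge2$, the critical ellipticity ratio lies between $1+c/\sqrt n$ and $1+C/\sqrt n$.
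Finally, given a classical solution and a bound on its norm, stopping the linearization point in time restores global convergence for every ellipticity ratio, with an eventually quadratic rate.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic control problems and zero-sum games in which the players act on the noise lead to fully nonlinear parabolic equations. A standard way to solve them is to linearize repeatedly. For one player this is policy iteration, which is a form of Newton's method \cite{PB}, and convexity makes the iterates monotone. For two players the equation is not convex and monotonicity is lost.

Fix $\alpha\in(0,1)$ and $T>0$, and write $Q_T:=\R^n\times(0,T)$ and $X_T:=C_b^{2+\alpha,1+\alpha/2}(\overline Q_T)$. We consider
\begin{equation}\label{eq:main}
\begin{cases}
u_t=F(x,Du,D^2u)\qquad&\text{in }Q_T,\\
u(x,0)=g(x)&\text{on }\R^n,
\end{cases}
\end{equation}
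where $F=F(x,p,X)$ is smooth and uniformly elliptic.

Gomes--Guo--Kim--Tran--Zhang \cite{GGKTZ} showed that convexity is not needed when the diffusion is fixed. For $F=\tr X-H(x,p)$, with $H$ smooth and truncated for large $p$, their Theorem~3.1 gives geometric convergence of Newton's method in $L^\infty$ from every guess in $X_T$ with the right initial data. For general $F$, their Theorem~5.1 gives convergence from guesses close to the solution in $X_T$. These two results leave the following question.

\begin{prob}[Global convergence]\label{prob}
Suppose that \eqref{eq:main} has a solution $u\in X_T$. Does Newton's method converge to $u$ from every $u^0\in X_T$ with $u^0(\cdot,0)=g$? If not, how much nonlinearity in $D^2u$ does it tolerate, and how can it be repaired?
\end{prob}

For convex equations, exponential convergence with uncontrolled diffusion was proved in \cite{KSS}. Miao \cite{Miao} proved global Sobolev convergence with controlled diffusion in one dimension, and under structural conditions in higher dimensions. Guo--Tran--Zhang \cite{GTZ} treated discretized games with uncontrolled diffusion. Bellman and Isaacs equations with Cordes coefficients were studied in \cite{SS,KS}.

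For stationary finite games, Newton's method is the algorithm of Pollatschek and Avi-Itzhak \cite{PA}, and van der Wal \cite{vdW} showed that it can cycle. Such cycles do not answer Problem~\ref{prob}, because an evolution equation is causal. For example, Newton's method for an explicit scheme with $N$ time steps is exact after $N$ iterations. For \eqref{eq:main} itself, every Newton sequence that stays bounded in $X_T$ converges (Corollary~\ref{cor:bounded}). A counterexample must therefore lose regularity without bound.

Our main result, Theorem~\ref{thm:fail}, answers the first question negatively. We take $g=0$ and an operator $F(X)$ that is linear near $0$ and outside a compact set, so that $u\equiv0$. For $n\ge2$, the iterates can oscillate between finitely many limits, none of which is $u$. For $n\ge5$, they can satisfy
\[
\|u^k-(t-t_*)_+\|_{L^\infty(Q_T)}+\|Du^k\|_{L^\infty(Q_T)}\le C\theta^k,\qquad\theta<1,
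\]
for any prescribed $t_*\in(0,T)$. In this case the method converges geometrically, and its limit does not solve the equation. All iterates are smooth and periodic in $x$, and $u_t^k$ and $D^2u^k$ are bounded uniformly in $k$. With one more variable, and with $F$ depending also on $(x,p)$, both failures occur for the natural guess $u^0=g$ (Corollary~\ref{cor:natural}).

These examples exist with $|D_XF-I|<\delta$ for every $\delta>1/3$, where $|\cdot|$ is the Frobenius norm. Conversely, Theorem~\ref{thm:cordes} gives global geometric convergence in Sobolev norms when $\delta<1/3$ and $D_pF$ is bounded. The convergence is uniform under a further bound, which our examples satisfy. Thus $1/3$ is the exact threshold in every dimension $n\ge2$.

In terms of the ellipticity ratio, the tolerated nonlinearity vanishes in high dimension. For smooth operators $F(X)$ that are linear outside a compact set, the critical ratio $\kappa_n$ satisfies
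\[
1+\frac{2}{3\sqrt n}\le\kappa_n\le\min\Bigl\{2,\,1+\frac{1200}{\sqrt n}\Bigr\},\qquad n\ge2;
\]
see Corollary~\ref{cor:ratio}. Finally, Theorem~\ref{thm:stop} repairs the method for every ellipticity ratio, provided a bound on $\|u\|_{X_T}$ is known.

We do not decide the endpoint $\delta=1/3$, or the case $n=1$ with $\delta>1/3$. The examples concern undamped steps, and we do not claim that they persist under perturbation of the initial guess.

The examples are exactly self-similar: after $L$ steps, the iterate $U(x,t)$ becomes $\frac14U(2x,4t)$. The time up to which the iterates are correct increases at every step, but the gains are summable. We prescribe the iterates first and then construct $F$ near their Hessians. For this purpose, each iterate carries small terms from which its Hessian reveals the point $(x,t)$.

Several ingredients have precedents. Building an operator from prescribed Hessians goes back to Nadirashvili--Vl\u adu\c t \cite{NV}, and our oscillatory perturbations are in the spirit of convex integration \cite{Nash,MS}. The series in Section~\ref{sec:plane} is the classical one used in motion planning for the heat equation \cite{LMR}. The positive results are more elementary. Theorem~\ref{thm:cordes} combines the Cordes estimate with the contraction argument for absolute value equations \cite{Man,BFP}; the constant $1/3$ appears in \cite{BFP}. Theorem~\ref{thm:stop} is an adaptive version of the time windows used in time-parallel methods \cite{GWZ}.

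Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:global} contains the results on the threshold and reduces the examples to self-similar orbits. These are constructed in Section~\ref{sec:plane} for $n=2$ and in Section~\ref{sec:high} for $n\ge5$. Section~\ref{sec:stop} treats the stopped iteration.

\section{Setting and the Newton Iteration}\label{sec:setting}

\subsection{Notation}
Let $\T^n:=\R^n/2\pi\Z^n$, and let $\cS(n)$ be the space of symmetric $n\times n$ matrices with the inner product $A:B=\tr(AB)$. The Frobenius, operator, and trace norms are $|\cdot|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{\tr}$. For $\zeta\in\R^n$, we write $\partial_\zeta=\zeta\cdot D$.

\subsection{Assumptions}
\begin{ass}\label{A}
The function $F$ is $C^3$, and its derivatives of orders $0$ to $3$ are bounded on $\{|p|+|X|\le R\}$ for each $R$. Moreover, $\lambda I\le D_XF\le\Lambda I$ for some $0<\lambda\le\Lambda$.
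\end{ass}

Our sign convention for $F$ is opposite to that of \cite{GGKTZ}. We denote by $\cF_n$ the class of operators satisfying Assumption~\ref{A} that have the form
\[
F(X)=A:X+G(X),\qquad A\in\cS(n),\quad G\in C_c^\infty(\cS(n)).
\]

\subsection{Newton's method}
An initial guess $u^0\in X_T$ is admissible if $u^0(\cdot,0)=g$. We abbreviate $F(x,Dv,D^2v)$ by $F[v]$, and similarly for derivatives of $F$.

\begin{defn}[Newton sequence]
Given $u^k\in X_T$, the next iterate $u^{k+1}\in X_T$ is the solution with initial data $g$ of
\begin{equation}\label{eq:newton}
u^{k+1}_t=F[u^k]+D_pF[u^k]\cdot D(u^{k+1}-u^k)+D_XF[u^k]:D^2(u^{k+1}-u^k).
\end{equation}
\end{defn}

Each step has exactly one solution in $X_T$, by Schauder theory \cite{Krylov}.

\begin{rem}[Policy iteration]
Let $F\in\cF_n$ and $A(Y,Z):=\int_0^1DF(Y+s(Z-Y))\,ds$. As in \cite{Evans},
\[
F(X)=\max_Y\min_Z\,\bigl\{F(Y)+A(Y,Z):(X-Y)\bigr\},
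\]
and $(Y,Z)=(X,X)$ is a saddle point. Hence every Newton sequence is a run of policy iteration for an Isaacs equation, with both players updating simultaneously.
\end{rem}

\section{The Threshold for Global Convergence}\label{sec:global}

We first prove convergence below the threshold. We then state the main theorem, derive its consequences, and reduce it to the construction of finitely many iterates.

\subsection{Convergence below the threshold}

\begin{thm}[Global convergence for $\delta<1/3$]\label{thm:cordes}
Let Assumption~\ref{A} hold, and let $u\in X_T$ solve \eqref{eq:main}. Suppose that $D_pF$ is bounded and $|D_XF-I|\le\delta<1/3$. Then, for every admissible $u^0$ and every $\theta\in(\frac{2\delta}{1-\delta},1)$, there is $C$ such that
\[
\sup_{x_0\in\R^n}\|u^k-u\|_{W^{2,1}_2(B(x_0,1)\times(0,T))}\le C\theta^k,\qquad k\ge0.
\]
If, in addition,
\begin{equation}\label{eq:cost}
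\sup|F-D_pF\cdot p-D_XF:X|<\infty,
\end{equation}
then $u^k\to u$ geometrically in $L^\infty(Q_T)$. Every $F\in\cF_n$ satisfies \eqref{eq:cost}.
\end{thm}

\begin{proof}
Let $\phi(x):=\exp(-\sqrt{1+|x-x_0|^2})$ and $\|f\|_*:=\|e^{-\gamma t}\phi f\|_{L^2(Q_T)}$. Take $v\in X_T$ with $v(\cdot,0)=0$, and put $\tilde v:=e^{-\gamma t}\phi v$. Since $\iint\tilde v_t(\gamma-\Delta)\tilde v\ge0$,
\[
\|D^2\tilde v\|_{L^2}^2+2\gamma\|D\tilde v\|_{L^2}^2+\gamma^2\|\tilde v\|_{L^2}^2
=\|(\gamma-\Delta)\tilde v\|_{L^2}^2\le\|(\partial_t-\Delta+\gamma)\tilde v\|_{L^2}^2.
\]
The commutators with $\phi$ are bounded by $C(|\tilde v|+|D\tilde v|)$. Thus, with $N(v):=\|v_t-\Delta v\|_*$ and $\gamma$ large,
\begin{equation}\label{eq:energy}
\|D^2v\|_*\le(1+C\gamma^{-1/2})N(v),\qquad\|v\|_*+\|Dv\|_*\le C\gamma^{-1/2}N(v).
\end{equation}

Set $v^k:=u^k-u$, $A:=D_XF[u^k]$, and $b:=D_pF[u^k]$. Let $\bar A$ and $\bar b$ be the averages of $D_XF[u+sv^k]$ and $D_pF[u+sv^k]$ over $s\in[0,1]$. Then
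\[
(\partial_t-\Delta)v^{k+1}=(A-I):D^2v^{k+1}+b\cdot Dv^{k+1}+(\bar A-A):D^2v^k+(\bar b-b)\cdot Dv^k.
\]
By \eqref{eq:energy}, $N(v^{k+1})\le\delta'N(v^{k+1})+2\delta'N(v^k)$, where $\delta'=\delta+C\gamma^{-1/2}$. For large $\gamma$, this gives $N(v^{k+1})\le\theta N(v^k)$ uniformly in $x_0$, and the first claim follows.

Under \eqref{eq:cost}, the function $u^{k+1}-g$, extended by zero to $t<0$, is a bounded strong solution of a linear uniformly parabolic equation whose drift and source are bounded uniformly in $k$. The maximum principle and the Krylov--Safonov estimate \cite{KrS} bound it in a H\"older space on $\overline Q_T$, uniformly in $k$. Interpolation with the $L^2$ bound proves the second claim.
\end{proof}

\subsection{Failure above the threshold}

\begin{thm}[Failure of global convergence]\label{thm:fail}
Let $0<t_*<T$ and $g=0$. In each case below, there are $F\in\cF_n$, for which $u\equiv0$ solves \eqref{eq:main}, and an admissible $u^0$ with the stated properties.
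\begin{enumerate}
\item[(i)] Let $n\ge2$ and $1/3<\delta<1$. Then $|DF-I|<\delta$, and there are nonzero numbers $c_0,\dots,c_{L-1}$, not all equal, such that
\[
u^{kL+j}\to c_j(t-t_*)_+\quad\text{uniformly as }k\to\infty,\qquad0\le j<L.
\]
\item[(ii)] Let $n\ge5$ and $1/3<\delta<1$. Then $|DF-I|<\delta$ and, for some $C$ and $\theta<1$,
\begin{equation}\label{eq:wrong}
\|u^k-(t-t_*)_+\|_{L^\infty(Q_T)}+\|Du^k\|_{L^\infty(Q_T)}\le C\theta^k,\qquad k\ge0.
\end{equation}
\item[(iii)] Let $400/\sqrt n\le\delta<1$. Then $\|DF-I\|_{\rm op}<\delta$, and \eqref{eq:wrong} holds.
\end{enumerate}
In all cases, $F$ is linear near $0$, every $u^k$ is smooth and periodic in $x$, and $u^k_t$ and $D^2u^k$ are bounded uniformly in $k$.
\end{thm}

Let $\kappa_n$ be the supremum of the numbers $\kappa$ with the following property: whenever $F\in\cF_n$ has $\Lambda/\lambda\le\kappa$ and \eqref{eq:main} has a solution $u\in X_T$, every Newton sequence with admissible $u^0$ converges uniformly to $u$. Here $T$ and $g$ are arbitrary.

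\begin{cor}[Critical ellipticity ratio]\label{cor:ratio}
For $n\ge2$,
\[
\frac{3\sqrt n+1}{3\sqrt n-1}\le\kappa_n\le\min\Bigl\{2,\,1+\frac{1200}{\sqrt n}\Bigr\}.
\]
\end{cor}

\begin{proof}
Rescale time so that $\lambda+\Lambda=2$. Then $|DF-I|\le\sqrt n\,(\kappa-1)/(\kappa+1)$, and Theorem~\ref{thm:cordes} gives the lower bound. The operators in Theorem~\ref{thm:fail} have ratio at most $(1+\delta)/(1-\delta)$. Part (i) gives $\kappa_n\le2$. If $1200/\sqrt n<1$, use (iii) with $\delta=400/\sqrt n<1/3$, for which this ratio is at most $1+3\delta$.
\end{proof}

\subsection{Self-similar orbits}\label{ss:orbit}
From now on, $\cB\subset\cS(n)$ is an open convex set containing $0$. We use the two sets
\[
\cB_\eta:=\Bigl\{B:\min_{0\le\beta\le1/2}|B+\beta\,e_1\otimes e_1|<\eta\Bigr\},\qquad
\cB^{\rm op}_\delta:=\{B:\|B\|_{\rm op}<\delta\}.
\]

\begin{defn}[Self-similar orbit]
An orbit with slopes in $\cB$ and speeds $c_0,\dots,c_{L-1}$ consists of $G\in C_c^\infty(\cS(n)\setminus\{0\})$ with $DG\in\cB$ everywhere, and of $U_0,\dots,U_{L-1}\in C^\infty(\T^n\times\R)$ with the following properties. Each $U_j$ vanishes for $t$ near $-\infty$ and satisfies $\partial_tU_j\equiv c_j$ for $t$ near $+\infty$. With $U_L(x,t):=\frac14U_0(2x,4t)$,
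\begin{equation}\label{eq:orbit}
(\partial_t-\Delta)U_{j+1}=G(D^2U_j)+DG(D^2U_j):(D^2U_{j+1}-D^2U_j),\qquad0\le j<L.
\end{equation}
\end{defn}

The next two propositions are proved in Sections~\ref{sec:plane} and~\ref{sec:high}.

\begin{prop}\label{prop:plane}
Let $n=2$ and $\eta>0$. There is an orbit with slopes in $\cB_\eta$ whose speeds are nonzero and not all equal.
\end{prop}

\begin{prop}\label{prop:high}
Suppose that $n\ge5$ and $\cB=\cB_\eta$ with $\eta>0$, or that $\cB=\cB^{\rm op}_\delta$ with $400/\sqrt n\le\delta<1$. There is an orbit with slopes in $\cB$ whose speeds all equal $1$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Given an orbit, define $U_{j+L}(x,t):=\frac14U_j(2x,4t)$ for all $j\ge0$. By scaling, \eqref{eq:orbit} holds for all $j$. It is equation \eqref{eq:newton} for $F_0(X)=\tr X+G(X)$. Moreover, $\partial_tU_j$ and $D^2U_j$ are uniformly bounded, and for $0\le j<L$,
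\[
|U_{kL+j}-c_jt_+|\le C4^{-k},\qquad|DU_{kL+j}|\le C2^{-k},\qquad U_{kL+j}=0\ \text{ for }t\le-C4^{-k}.
\]
For large $k_0$, the functions $u^k(x,t):=U_{k+k_0L}(x,t-t_*)$ vanish near $t=0$. By uniqueness, they form the Newton sequence of $F_0$. With Proposition~\ref{prop:high}, this proves (iii).

For slopes in $\cB_\eta$, let $S:=\diag(2/\sqrt3,1,\dots,1)$. Replace $F_0$ by $F(X):=F_0(SXS)$ and $u^k$ by $u^k(S^{-1}x,t)$. Since $\frac43(1-\beta)\in[\frac23,\frac43]$ for $0\le\beta\le\frac12$, we have $|DF-I|<\frac13+\frac43\eta$. Taking $\eta$ small proves (ii), and (i) for $n=2$.

A planar orbit is also an orbit in dimension $n>2$. Indeed, evaluate $G$ on the upper left $2\times2$ block, and multiply it by a slowly varying cutoff that equals $1$ near all the Hessians $D^2U_j$. This completes the proof of (i).
\end{proof}

\begin{cor}[The natural initial guess]\label{cor:natural}
Let $n\ge3$ and $1/3<\delta<1$. There are smooth $F$ and $g$, with $|D_XF-I|<\delta$, that satisfy all hypotheses of Theorem~\ref{thm:cordes} except $\delta<1/3$, including \eqref{eq:cost}, and for which the Newton sequence started at $u^0=g$ does not converge to $u$. For $n\ge6$, one can arrange that it converges uniformly to $u+(t-t_*)_+$.
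\end{cor}

\begin{proof}
Let $F_1$ and $(v^k)$ be the operator and the iterates just constructed, in the variables $x'\in\R^{n-1}$ and for some $\delta'\in(1/3,\delta)$. The function $v^0$ is defined for all $t\in\R$. Choose $\vartheta\in C_c^\infty(\R^2)$ with $\vartheta(z)=-\log|z|$ for $e^{-T}\le|z|\le1$. With $X'$ the upper left block of $X$, set
\[
F(x,p,X):=X_{nn}+F_1\bigl(X'+D^2v^0(x',s)\bigr)-v^0_t(x',s),\qquad s:=\vartheta\Bigl(\frac{p_n}R,\frac{X_{nn}}R\Bigr).
\]
For large $R$, this operator has the required bounds. For $g=R\cos x_n$, the solution is $u=Re^{-t}\cos x_n-v^0$, along which $s=t$.

Along $u^0=g$ we have $s=0$, and $v^0$ vanishes near that time. Hence $u^1=Re^{-t}\cos x_n=u+v^0$. The functions $v^{k+1}-v^k$ do not depend on $x_n$, so substitution in \eqref{eq:newton} gives $u^{k+1}=u+v^k$ for all $k\ge0$.
\end{proof}

Both constructions use the same schedule in time. Given $L$, let $q:=4^{1/L}$. Fix smooth nondecreasing functions $a,b,\sigma:\R\to[0,1]$ that pass from $0$ to $1$ on the intervals
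\[
[-q^{1/2},-q^{1/4}],\qquad[-q^{1/4},-1],\qquad[-1,1],
\]
respectively, with $\sigma'>0$ on $(-1,1)$. We take them in the Gevrey class $3/2$, so that their $i$th derivatives are bounded by $C^{i+1}(i!)^{3/2}$. For a small $\omega>0$, set $a_j(t):=a(\omega q^jt)$, and define $b_j$ and $\sigma_j$ likewise. Then $a_L(t)=a_0(4t)$, and the same holds for $b$ and $\sigma$.

When treating step $j$, we use the variable $\tau:=\omega q^jt$. The functions $a_{j+1},b_{j+1},\sigma_{j+1}$ equal $0$ to the left and $1$ to the right of the interval
\begin{equation}\label{eq:I}
I_0:=\{-q^{-1/2}\le\tau\le q^{-1}\}\subset(-1,1).
\end{equation}
Thus $\sigma_j$ determines the time whenever one of them is changing.

\section{A Self-Similar Orbit in the Plane}\label{sec:plane}

We write $(x,y)$ for points of $\T^2$. The main part of each $U_j$ depends only on $(x,t)$, and its second derivative has a plateau. A small term proportional to $\cos y$ records the position within the plateau, and a still smaller change of height records the time.

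\begin{proof}[Proof of Proposition~\ref{prop:plane}]
We choose the parameters $\ell,1/L,\ep,\mu,\omega$ sufficiently small, in this order.

\medskip
\noindent{\bf Step 1.} Stationary profiles.

Let $\rho:=1+\ell$. Choose $\psi_j\in C^\infty(\T;[0,1])$, $0\le j<L$, such that $S_j:=\supp\psi_j$, $\{\psi_j=0\}$, and $\{\psi_j=1\}$ are arcs, and
\[
[\pi-\tfrac\ell2,\pi+\tfrac\ell2]\subset\{\psi_j=1\},\qquad S_j\subset[\pi-\ell,\pi+\ell],\qquad S_j\subset\inte\{\psi_{j-1}=1\}\quad(j\ge1).
\]
Their means $m_j\in[\frac{\ell}{2\pi},\frac\ell\pi]$ decrease with $j$. Set
\[
w_j:=(-\rho)^j(\psi_j-m_j),\qquad d_j:=-(-\rho)^jm_j,
\]
and let $V_j\in C^\infty(\T)$ solve $V_j''=w_j$. Define the plateaus
\[
\Pi_j:=\{\psi_j=1\}\quad(j\le L-2),\qquad\Pi_{L-1}:=\{\psi_{L-1}=0\},
\]
and let $p_j\ne0$ be the value of $w_j$ on $\Pi_j$. Then $w_j/p_j\le1$, with equality exactly on $\Pi_j$. The numbers $|p_0|,\dots,|p_{L-2}|$ increase strictly. After a small change of $\psi_{L-1}$, all $p_j$ are distinct.

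Put $w_L(x):=w_0(2x)$, $d_L:=d_0$, and $S_L:=\{x:2x\in S_0\}$. Since $S_L$ lies near $\pm\pi/2$, we have $S_{j+1}\subset\inte\Pi_j$ for all $j<L$. Finally, let $k_j:=\ell$ for $j\le L-2$, let $k_{L-1}:=1$, and set $E_j:=\diag(1,k_j^2)$. We claim that, for $x\in\Pi_j$ and $s\in[0,1]$,
\begin{equation}\label{eq:slope}
sw_{j+1}-p_j\ne0,\qquad\frac{s(d_{j+1}-w_{j+1})}{sw_{j+1}-p_j}\,E_j\in\cB_\eta.
\end{equation}
For $j\le L-2$, the quotient equals
\[
-\frac{s\rho\psi_{j+1}}{1+s\rho\psi_{j+1}-m_j-s\rho m_{j+1}}\in\bigl[-\tfrac12-C\ell,0\bigr].
\]
For $j=L-1$, we have $|p_j|\ge\rho^{L-1}\ell/(2\pi)$ and $|w_L|,|d_L|\le1$. Hence \eqref{eq:slope} holds when $\ell$ is small and $L$ is large.

Let $\theta:=\frac13\min_{i\ne j}|p_i-p_j|$. Choose $z_j\in C^\infty(\T)$ equal to $e^{k_jx}$ on an open arc $\Pi_j'\supset\Pi_j$, which we identify with an interval of $\R$. We require $\supp z_j\subset\{|w_j-p_j|<\theta\}$, and also $\supp z_j\subset S_j$ if $j\le L-2$. Since $k_{L-1}=1$, the function $z_j''-z_j$ is supported in $S_j$ for every $j<L$.

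\medskip
\noindent{\bf Step 2.} The iterates.

For $\nu\in\{0,1\}$, let $\mathcal I_\nu f$ be the solution on $[-\pi,\pi]$ of $\phi''-\nu\phi=f$ with $\phi(0)=\phi'(0)=0$. Fix $\chi\in C_c^\infty(-\pi,\pi)$ equal to $1$ for $|x|\le\pi-\ell/2$. For $f\in C^\infty(\T)$ and a linear combination $A$ of $a_j,b_j,\sigma_j$, define
\[
\langle A,f\rangle_\nu:=A(t)f(x)+\chi(x)\sum_{i\ge1}A^{(i)}(t)\,\mathcal I_\nu^if(x).
\]
The Volterra formula for $\mathcal I_\nu$ gives $\|\mathcal I_\nu^if\|_{C^m}\le C_{m,f}^i/(2i)!$. By the Gevrey bounds, the series converges and is $O(\omega)$ together with each of its derivatives in $(x,\tau)$. It telescopes to give
\begin{equation}\label{eq:side}
(\partial_t-\partial_x^2+\nu)\langle A,f\rangle_\nu=-A\,(f''-\nu f)\qquad\text{for }|x|<\pi-\ell/2.
\end{equation}
With $A_j:=a_j+\mu\sigma_j$, set
\[
U_j:=\langle A_j,V_j\rangle_0+d_j\int_{-\infty}^tA_j+\ep\,\langle b_j,z_j\rangle_1\cos y,\qquad0\le j<L.
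\]
The speeds $c_j=(1+\mu)d_j$ are nonzero and alternate in sign. For $0\le j\le L$,
\begin{equation}\label{eq:approx}
\begin{aligned}
D^2U_j&=a_jw_j\,e_1\otimes e_1+O(\ep+\mu+\omega),\\
(\partial_t-\Delta)U_j&=a_j(d_j-w_j)+O(\ep+\mu+\omega).
\end{aligned}
\end{equation}
By \eqref{eq:side}, we also have
\begin{equation}\label{eq:caloric}
(\partial_t-\Delta)U_j=0\qquad\text{for }x\notin S_j.
\end{equation}
In both displays, the case $j=L$ follows from the case $j=0$ by scaling.

\medskip
\noindent{\bf Step 3.} The operator near one plateau.

Fix $j<L$, and drop the index from $p_j,k_j,E_j$. The map
\[
\Phi(x,y,h):=p(1+\mu h)\,e_1\otimes e_1+\ep D^2(e^{kx}\cos y)
\]
is a diffeomorphism from $\R\times\T\times\R$ onto $\cS(2)\setminus\R\,e_1\otimes e_1$. Indeed, $X=\Phi(x,y,h)$ means
\begin{equation}\label{eq:coord}
X_{22}=-\ep e^{kx}\cos y,\qquad X_{12}=-\ep ke^{kx}\sin y,\qquad E:X=p(1+\mu h).
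\end{equation}
We regard $x,y,h$ as functions of $X$. Their gradients $\nabla x$ and $\nabla y$ do not depend on $h$ or $\mu$, and $\nabla h=E/(p\mu)$.

For $x\in\Pi_j$ and $\tau\ge-1$, we have $a_j=b_j=1$. Therefore
\[
D^2U_j=\Phi(x,y,h(x,\tau)),\qquad h(x,\tau):=p^{-1}\partial_x^2\langle\sigma_j,V_j\rangle_0=\sigma(\tau)+O(\omega).
\]
For small $\omega$, we have $h_\tau\ge c>0$ on a fixed neighborhood of the interval $I_0$ in \eqref{eq:I}. Also, the values of $h(x,\cdot)$ to the left of $I_0$ lie below $h(x,I_0)$, and those to the right lie above it. The functions
\[
r:=(\partial_t-\Delta)U_{j+1},\qquad X':=D^2U_{j+1}
\]
do not depend on $\tau$ on either side of $I_0$. Hence they can be written as smooth functions of $(x,y,h)\in\Pi_j\times\T\times\R$, with derivatives bounded uniformly in $\mu$ and $\omega$. We have $r=0$ for $h\le h_0:=\frac12\sigma(-q^{-1/2})$.

Put $Y:=X'-\Phi$. By \eqref{eq:slope} and \eqref{eq:approx}, for $0\le h\le3$ the function $E:Y$ is bounded away from zero, and $rE/(E:Y)$ stays in a fixed compact subset of $\cB_\eta$. Let $\vartheta:\R\to[0,1]$ be smooth, with $\vartheta=1$ on $(-\infty,2]$ and $\vartheta=0$ on $[3,\infty)$. Solve the linear transport equation
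\begin{equation}\label{eq:transport}
\Gamma_h=\frac{\vartheta(h)}{E:Y}\Bigl[r-p\mu\bigl(\Gamma+(\nabla x:Y)\Gamma_x+(\nabla y:Y)\Gamma_y\bigr)\Bigr],\qquad\Gamma=0\ \text{ for }h\le0.
\end{equation}
The characteristics move by $O(\mu)$ in $(x,y)$, and $r$ is supported in $\{x\in S_{j+1}\}$. For small $\mu$, the solution is therefore smooth and supported in $\{x\in\inte\Pi_j,\ h\ge h_0\}$. It is independent of $h$ for $h\ge3$, and bounded in $C^1$ uniformly in $\mu$ and $\omega$. Define
\[
G_j(X):=p\mu\,\Gamma(x,y,h)\,\vartheta(\sqrt\mu\,h),
\]
extended by zero. This is a smooth function supported in the compact set
\[
\cW_j:=\Phi\bigl(\Pi_j\times\T\times[h_0,3\mu^{-1/2}]\bigr),
\]
which does not contain $0$. On $\cW_j$ we have $DG_j=\vartheta(h)\,rE/(E:Y)+O(\sqrt\mu)$, so $DG_j\in\cB_\eta$. For $x\in\Pi_j$ and $h\le2$, equation \eqref{eq:transport} reads
\begin{equation}\label{eq:Gj}
G_j+DG_j:Y=r.
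\end{equation}

\medskip
\noindent{\bf Step 4.} The steps do not interfere.

Every $X\in\cW_j$ satisfies
\begin{equation}\label{eq:window}
|X_{12}|+|X_{22}|\ge c\ep,\qquad X_{11}=p_j+O(\ep+\sqrt\mu),\qquad\frac{E_j:X}{p_j}\ge1+\mu h_0.
\end{equation}
In particular, the sets $\cW_j$ are disjoint, so $G:=\sum_jG_j$ has slopes in $\cB_\eta$.

Suppose that $X=D^2U_i(x,y,t)\in\cW_j$, where $i,j<L$. We show that $i=j$, $\tau>-1$, and $x\in\Pi_j$. For small $\omega$, the first inequality in \eqref{eq:window} forces $b_i(t)>0$ and $x\in\supp z_i$. Then $a_i(t)=1$ and $|X_{11}-p_i|<2\theta$, so $i=j$.

Outside $\Pi_j'$ we have $w_j/p_j\le1-c$, which contradicts the last inequality in \eqref{eq:window}. Thus $x\in\Pi_j'$, where $E_j:X=A_jw_j+O(\omega)$. If $\tau\le-1$, this gives $(E_j:X)/p_j\le1+O(\omega)$, which is again a contradiction. Hence $\tau>-1$, and the first two identities in \eqref{eq:coord} show that $x\in\Pi_j$.

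We can now verify \eqref{eq:orbit}. If $x\in\Pi_j$ and $\tau>-1$, then $G=G_j$ near $D^2U_j$, and \eqref{eq:orbit} is \eqref{eq:Gj}. At all other points, $G$ vanishes near $D^2U_j$. The left-hand side of \eqref{eq:orbit} also vanishes there, either by \eqref{eq:caloric} or because $U_{j+1}=0$ for $\tau\le-1$.
\end{proof}

\section{Convergence to a Wrong Limit}\label{sec:high}

In this section $n\ge5$, so that $N:=\dim\cS(n)>2n+2$. A generic Hessian then determines the point of $\T^n$ at which it is evaluated. This allows us to prescribe the source on the whole torus, and in particular to give all iterates the same speed.

\subsection{From cycles to orbits}
We use the following standard general position lemma.

\begin{lem}\label{lem:generic}
Let $\Sigma$ be a compact subset of an $m$-dimensional manifold, and let $\cE$ be a real vector space. Let $\Psi(e,\xi)$ take values in a Euclidean space, and be affine in $e\in\cE$ and smooth in $\xi$. Suppose that $\Psi(\cdot,\xi)$ has rank greater than $m$ for every $\xi\in\Sigma$. Then there is a finite-dimensional subspace $\cE_0\subset\cE$ such that $\Psi(e,\cdot)$ has no zero on $\Sigma$ for almost every $e\in\cE_0$.
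\end{lem}

\begin{proof}
By compactness, the rank condition holds near $\Sigma$ on a single finite-dimensional subspace $\cE_0$. Locally, the zeros of $\Psi$ lie in a submanifold of dimension $\dim\cE_0+m-(m+1)$. Its projection to $\cE_0$ has measure zero.
\end{proof}

For $V,V'\in C^\infty(\T^n)$, we write $Y(x,s):=sD^2V'(x)-D^2V(x)$.

\begin{defn}[Steering]
A pair $(V,W)$ of smooth functions on $\T^n$ steers to $V'$ if, for every $(x,s)\in\T^n\times[0,1]$:
\begin{enumerate}
\item[(a)] the matrices $\partial_1D^2V,\dots,\partial_nD^2V,D^2W,Y$ are linearly independent;
\item[(b)] some $B\in\cB$ is orthogonal to the first $n+1$ of them and satisfies $B:Y=-s\Delta V'$.
\end{enumerate}
A cycle consists of pairs $(V_j,W_j)$, $0\le j<L$, such that $(V_j,W_j)$ steers to $V_{j+1}$, where $V_L(x):=\frac14V_0(2x)$.
\end{defn}

By (a), the linear system in (b) has full rank. Since $\cB$ is open, the system remains solvable in $\cB$ after small changes of its data, and locally a solution depends smoothly on the data. In particular, steering persists under $C^3$-small changes of $V$ and $C^2$-small changes of $W$ and $V'$.

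\begin{lem}\label{lem:realize}
If a cycle exists, then there is an orbit with slopes in $\cB$ whose speeds all equal $1$.
\end{lem}

\begin{proof}
\noindent{\bf Step 1.} Separating the Hessians.

We first perturb the $V_j$ so that, for $i,j<L$ and $s\in[0,1]$,
\begin{equation}\label{eq:inj}
D^2V_j(x)=sD^2V_i(y)\quad\Longrightarrow\quad(i,y,s)=(j,x,1).
\end{equation}
By (a) at $s=0$, the map $(y,s)\mapsto sD^2V_j(y)$ is an immersion near $s=1$. Hence there is $\varrho>0$ such that \eqref{eq:inj} holds when $i=j$ and $|x-y|+|s-1|<\varrho$, and it continues to hold there after $C^3$-small perturbations. The remaining parameters form a compact subset of a $(2n+1)$-dimensional manifold. For each of them, the map
\[
(V_0,\dots,V_{L-1})\mapsto D^2V_j(x)-sD^2V_i(y)
\]
is onto $\cS(n)$. Lemma~\ref{lem:generic} gives an arbitrarily small perturbation that satisfies \eqref{eq:inj}. It is still a cycle.

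Now $(j,x,s,h)\mapsto sD^2V_j(x)+hD^2W_j(x)$ is injective on $\{s=1,\ h=0\}$ and is an immersion at those points. It is therefore an embedding near that set. Together with \eqref{eq:inj}, this shows that for small $\ep$,
\[
\cM:=\{D^2V_j(x)+\ep hD^2W_j(x):\ j<L,\ x\in\T^n,\ 0<h<2\}
\]
is an embedded submanifold with coordinates $(j,x,h)$. It has a tubular neighborhood of uniform width, and it is disjoint from the compact set
\[
\mathcal C:=\{sD^2V_j(x):\ j<L,\ x\in\T^n,\ 0\le s\le1\}\ni0.
\]

\medskip
\noindent{\bf Step 2.} The iterates.

Let $W_L(x):=\frac14W_0(2x)$. For a small $c>0$, set
\[
U_j:=a_jV_j+\ep\sigma_jW_j+c\int_{-\infty}^ta_j,\qquad0\le j\le L.
\]
Then $U_L(x,t)=\frac14U_0(2x,4t)$, and every speed equals $c$.

Fix $j<L$. For $\tau\le-1$, we have $D^2U_j\in\mathcal C$ and $U_{j+1}=0$. For $\tau>-1$, the matrix $D^2U_j$ is the point of $\cM$ with coordinates $(j,x,\sigma(\tau))$. By \eqref{eq:I}, the functions $r:=(\partial_t-\Delta)U_{j+1}$ and $X':=D^2U_{j+1}$ are smooth functions of $x$ and $h=\sigma(\tau)\in(0,1]$. They vanish for $h$ near $0$ and do not depend on $h$ near $1$. Extend them to $1\le h<2$ independently of $h$. They are now smooth functions of $X\in\cM$, and with $s=a_{j+1}\in[0,1]$,
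\[
r=-s\Delta V_{j+1}+O(\ep+\omega+c),\qquad X'-X=sD^2V_{j+1}-D^2V_j+O(\ep).
\]
The tangent space of $\cM$ is spanned by $D^2W_j$ and the matrices $\partial_iD^2V_j+O(\ep)$.

For small $\ep,\omega,c$, the stability of (b) gives, near each point of $\cM$, a smooth field $B$ with
\begin{equation}\label{eq:normal}
B\in\cB,\qquad B\perp T_X\cM,\qquad B:(X'-X)=r.
\end{equation}
Near $h=0$ we take $B=0$. Conditions \eqref{eq:normal} are convex in $B$, so a partition of unity gives a global field. Multiply it by a cutoff in $h$ that equals $1$ for $h\le1$ and $0$ near $h=2$. We obtain a compactly supported normal field with values in $\cB$ that satisfies \eqref{eq:normal} for $h\le1$.

\medskip
\noindent{\bf Step 3.} The operator.

For small $\varrho>0$, let $\chi:[0,\infty)\to[0,1]$ be a smooth logarithmic cutoff: $\chi=1$ near $0$, $\chi=0$ on $[\varrho,\infty)$, and $|z\chi'(z)|\le\varrho$. Write the points of the tubular neighborhood as $X+Z$, with $X\in\cM$ and $Z\perp T_X\cM$. Set
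\[
G(X+Z):=\chi(|Z|)\,B(X):Z,
\]
and extend $G$ by zero. Then $G\in C_c^\infty(\cS(n)\setminus\mathcal C)$, and on $\cM$ we have $G=0$ and $DG=B$. Also, $DG=\chi(|Z|)B(X)+O(\varrho)\in\cB$.

For $\tau\le-1$, both sides of \eqref{eq:orbit} vanish. For $\tau>-1$, equation \eqref{eq:orbit} follows from \eqref{eq:normal}. Replacing $U_j$ by $U_j/c$ and $G$ by $G(c\,\cdot)/c$ makes all speeds equal to $1$.
\end{proof}

\subsection{Formal steps}
We next remove the orthogonality requirement from (b). Let $d:=n-3$. For $X\in\cS(n)$, let $X^\flat\in\cS(d)\subset\cS(n)$ be its upper left block, and let $X^\sharp:=X-X^\flat$.

\begin{defn}[Formal step]
We write $V\leadsto V'$ if, for all $x\in\supp\Delta V'$ and $s\in[0,1]$, we have $Y^\flat\ne0$ and some $B\in\cB\cap\cS(d)$ satisfies $B:Y=-s\Delta V'$.
\end{defn}

This relation is unchanged if $V$ and $V'$ are multiplied by the same positive constant. Taking $B=-s\Delta V'\,Y^\flat/|Y^\flat|^2$, we find $\gamma=\gamma(\cB,n)>0$ such that
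\begin{equation}\label{eq:small}
|D^2V'|<\gamma\,|(D^2V)^\flat|\ \text{ on }\supp\Delta V'\quad\Longrightarrow\quad V\leadsto V'.
\end{equation}

\begin{lem}\label{lem:corrugate}
If $V\leadsto V'$, then there are pairs $(\widetilde V,W)$ that steer to $V'$, with $\widetilde V$ arbitrarily close to $V$ in $C^2$.
\end{lem}

\begin{proof}
For $x\in\T^n$ and $(\mu,\zeta,\nu)\in\R\times\R^n\times\R$ nonzero, the map
\begin{equation}\label{eq:jet}
(Z,Z_0)\mapsto\bigl(\mu D^2Z+\partial_\zeta D^2Z+\nu D^2Z_0\bigr)(x)
\end{equation}
sends $C^\infty(\T^n)^2$ onto $\cS(n)$, as one sees from functions that are polynomials near $x$. The matrices $X^\sharp$ form a space of dimension $3n-3>2n$. Lemma~\ref{lem:generic} on $\T^n\times S^n$ therefore gives $Z,Z_0$ with
\[
|(\partial_\zeta D^2Z+\nu D^2Z_0)^\sharp|\ge c(|\zeta|+|\nu|)\qquad\text{on }\T^n.
\]
For a large integer $K$, set $S:=\diag(K^{-1}I_d,I_3)$, $\Theta:=K^4S$, and
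\[
\widetilde V(x):=V(x)+K^{-9}Z(\Theta x),\qquad W(x):=K^{-9}Z_0(\Theta x).
\]
Then $\|\widetilde V-V\|_{C^2}=O(1/K)$, and
\[
\Xi:=\partial_\zeta D^2\widetilde V+\nu D^2W
=\partial_\zeta D^2V+K^{-1}S\,(\partial_{\Theta\zeta}D^2Z+\nu D^2Z_0)(\Theta x)\,S.
\]
Put $l:=|\Theta\zeta|+|\nu|$, so that $|\zeta|\le K^{-3}l$. We obtain
\[
|\Xi^\flat|\le CK^{-3}l,\qquad|\Xi^\sharp|\ge(cK^{-2}-CK^{-3})\,l.
\]
Thus, for large $K$, the matrices $\partial_iD^2\widetilde V$ and $D^2W$ are independent, and $|\Xi^\flat|\le C|\Xi|/K$ on their span. Let $\mathsf P$ be the projection onto the orthogonal complement of this span. It follows that $|\mathsf PB-B|\le C|B|/K$ for all $B\in\cS(d)$.

On the compact set $\supp\Delta V'\times[0,1]$, we have $|Y^\flat|\ge c$. By a partition of unity, the matrix $B$ of the formal step can be chosen continuously there. Let $\widetilde Y:=sD^2V'-D^2\widetilde V$. Then
\[
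\mathsf PY^\flat:\widetilde Y=|Y^\flat|^2+O(1/K)>0,
\]
which gives (a) on this set. Condition (b) holds there with the matrix $\mathsf PB+\beta\,\mathsf PY^\flat$, for a suitable $\beta=O(1/K)$.

Now fix $K$. Since \eqref{eq:jet} is onto and $N>2n+2$, we can apply Lemma~\ref{lem:generic} to $-\mu\widetilde Y+\partial_\zeta D^2\widetilde V+\nu D^2W$ on $\T^n\times[0,1]\times S^{n+1}$. It gives an arbitrarily $C^3$-small perturbation of $(\widetilde V,W)$ that satisfies (a) everywhere. Condition (b) persists on $\supp\Delta V'$, and elsewhere it holds with $B=0$.
\end{proof}

The next lemma provides the first function of the cycle. Its Laplacian is localized, but its Hessian is nondegenerate on the whole torus.

\begin{lem}\label{lem:seed}
For every nonempty open set $O\subset\T^n$, there is a pair $(V_0,W_0)$ that steers to $0$ and satisfies $\supp\Delta V_0\subset O$.
\end{lem}

\begin{proof}
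Condition (b) holds with $B=0$. For (a), we apply Lemma~\ref{lem:generic} on $\T^n\times S^{n+1}$ to the map \eqref{eq:jet}, restricted to functions $Z$ with $\supp\Delta Z\subset O$. Since $N-1>2n+1$, it suffices to show that its rank is at least $N-1$. This is clear if $\nu\ne0$.

Let $\nu=0$, and let $M\in\cS(n)$ be orthogonal to the range. Put $P(\xi):=(\mu+\zeta\cdot\xi)(M\xi\cdot\xi)$, and let $\mathcal G$ be the Green function of $\Delta$ on $\T^n$. Taking $Z=\mathcal G*f$, where $f\in C_c^\infty(O\setminus\{x\})$ has mean zero, shows that $P(D)\mathcal G$ is constant on an open subset of $\T^n\setminus\{0\}$. By analyticity, it is constant on $\T^n\setminus\{0\}$.

Hence $P(D)\mathcal G$ is a constant plus a finite combination of derivatives of the Dirac mass. Comparing Fourier coefficients, we see that $|\xi|^2$ divides the polynomial $P(i\xi)$. For $n\ge3$, the polynomial $|\xi|^2$ is irreducible over $\mathbb C$, so it divides $M\xi\cdot\xi$. Thus $M\in\R I$.
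\end{proof}

\subsection{Amplification}
Set $\Omega:=\{x\in\T^n:\ \pi/3<|x_1|<2\pi/3\}$. The shape of $\cB$ matters only in the following lemma.

\begin{lem}\label{lem:amplify}
Let $\cB$ be as in Proposition~\ref{prop:high}. For every $R>0$, there is a chain $V_1\leadsto\cdots\leadsto V_J$ with
\[
|(D^2V_J)^\flat|\ge R\,\|D^2V_1\|_{L^\infty}>0\qquad\text{on }\Omega.
\]
\end{lem}

\begin{proof}
\noindent{\bf Step 1.} The set $\cB_\eta$.

Choose odd functions $\varphi_j\in C^\infty(\T)$ such that $0\le\varphi_j\le1$ on $(0,\pi)$, $\varphi_j=1$ on $[\pi/3,2\pi/3]$, and $\supp\varphi_{j+1}\subset\{|\varphi_j|=1\}$. Let $V_j=V_j(x_1)$ solve $V_j''=(-\rho)^j\varphi_j$, where $\rho>1$. On $\supp\varphi_{j+1}$, we have $sV_{j+1}''=-\beta V_j''$ with $\beta\in[0,\rho]$. The matrix
\[
B=-\frac{\beta}{1+\beta}\,e_1\otimes e_1
\]
satisfies $B:Y=-s\Delta V_{j+1}$, and it lies in $\cB_\eta$ if $\rho$ is close to $1$. It remains to take $\rho^{J-1}\ge R$.

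\medskip
\noindent{\bf Step 2.} A building block for $\cB^{\rm op}_\delta$.

Let $m:=\lfloor d/2\rfloor$. Since $n>400^2$, we have $m\ge n/4$ and $\delta\ge200/\sqrt m$. On $\T^m$, put
\[
\theta:=m^{-1/2}\sum_{i=1}^m\cos x_i,\qquad Z:=\tfrac12\arctan\theta.
\]
Then $|D\theta|\le1$ and
\[
2D^2Z=-\frac{\diag(\cos x_i)}{\sqrt m\,(1+\theta^2)}-\frac{2\theta}{(1+\theta^2)^2}\,D\theta\otimes D\theta.
\]
Hence $|\Delta Z|\le3/4$. On the open set $E:=\{\theta^2<3,\ \sum\cos^2x_i>m/4\}$,
\begin{equation}\label{eq:gain}
\|D^2Z\|_{\tr}\ge\tfrac12\bigl(\sqrt m/16-1\bigr)\ge\sqrt m/64.
\end{equation}
By Chebyshev's inequality, $E$ has normalized measure at least $1-\frac16-\frac2m>\frac12$. We may therefore fix $\psi\in C_c^\infty(E)$ with mean $1$ and $0\le\psi\le2$. Let $\Psi\in C^\infty(\T^m)$ solve $\Delta\Psi=\psi-1$.

\medskip
\noindent{\bf Step 3.} Growth on small sets.

Let $H_0:=\chi(x_1)e^{x_1}\cos x_2$, where $\chi\in C_c^\infty(-\pi,\pi)$ equals $1$ on $[-2\pi/3,2\pi/3]$, and let $f_0:=\Delta H_0$. On $\Omega$, we have $f_0=0$ and $|(D^2H_0)^\flat|=\sqrt2\,e^{x_1}>1/8$.

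Write $x^{(j)}:=(x_1,\dots,x_m)$ for odd $j$, and $x^{(j)}:=(x_{m+1},\dots,x_{2m})$ for even $j$. Starting from $O_0:=\T^n$, we construct open sets $O_j\supset\supp f_j$. For $j\ge1$, choose $\chi_j\in C_c^\infty(O_{j-1};[0,1])$ equal to $1$ near $\supp f_{j-1}$, with $\chi_1\equiv1$. For a large even integer $K_j$, set
\begin{gather*}
V_j:=3^jK_j^{-2}\chi_j\,Z(K_jx^{(j)}),\qquad f_j:=f_{j-1}\,\psi(K_jx^{(j)}),\\
O_j:=\inte\{\chi_j=1\}\cap\{K_jx^{(j)}\in E\}.
\end{gather*}
Note that $\|D^2V_1\|_{L^\infty}=3\|D^2Z\|_{L^\infty}$.

Let $j\ge2$. On $O_{j-1}$, the $x^{(j-1)}$-block of $D^2V_{j-1}$ has trace norm at least $3^{j-1}\sqrt m/64$, by \eqref{eq:gain}. The same block of $D^2V_j$ is $O(K_j^{-2})$. The trace norm of a matrix dominates that of each principal block. For large $K_j$, we thus have, on $\supp\Delta V_j\subset O_{j-1}$,
\[
\|Y^\flat\|_{\tr}\ge3^{j-1}\sqrt m/65,\qquad|\Delta V_j|\le3^j,
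\]
where $Y=sD^2V_j-D^2V_{j-1}$. The matrix $B=-s\Delta V_j\operatorname{sgn}(Y^\flat)/\|Y^\flat\|_{\tr}$ has $\|B\|_{\rm op}\le195/\sqrt m<\delta$. Hence $V_{j-1}\leadsto V_j$.

\medskip
\noindent{\bf Step 4.} Transfer of the growth to $\Omega$.

Since the $K_j$ are even, $f_j(x+\pi e_2)=-f_j(x)$. So $f_j$ has mean zero, and we can solve $\Delta H_j=f_j$ on $\T^n$. The function
\[
H_j-H_{j-1}-K_j^{-2}f_{j-1}\Psi(K_jx^{(j)})
\]
has Laplacian of size $O(K_j^{-1/2})$ in $C^{1/2}$. By the Schauder estimate, we may choose each $K_j$ in Step~3 so large that
\[
|D^2H_j-D^2H_{j-1}|\le\|D^2\Psi\|_{L^\infty}|f_{j-1}|+2^{-j-4}\qquad\text{on }\T^n.
\]
As $|f_j|\le2^j|f_0|$, summation gives
\[
\|D^2H_j\|_{L^\infty}\le C2^j,\qquad|(D^2H_j)^\flat|\ge1/16\quad\text{on }\Omega,
\]
with $C$ independent of $j$. On the other hand, $|(D^2V_j)^\flat|\ge3^j/64$ on $O_j\supset\supp\Delta H_j$. By \eqref{eq:small}, there is $c>0$, independent of $j$, such that $V_j\leadsto c\,(3/2)^jH_j$. We end the chain with this function, for $j$ large.
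\end{proof}

\subsection{Closing the cycle}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Apply Lemma~\ref{lem:seed} with $O=\{2\pi/3<x_1<4\pi/3\}$. There is $\ep_0>0$ such that $(V_0,W_0)$ steers to every $V$ with $\|D^2V\|_{L^\infty}\le\ep_0$. Choose $R$ with $\gamma R\ep_0>\|D^2V_0\|_{L^\infty}$. Take the chain of Lemma~\ref{lem:amplify}, scaled so that $\|D^2V_1\|_{L^\infty}=\ep_0$.

Let $L:=J+1$ and $V_L(x):=\frac14V_0(2x)$. Then $\supp\Delta V_L\subset\Omega$, and \eqref{eq:small} gives $V_J\leadsto V_L$. For $j=1,\dots,J$ in turn, Lemma~\ref{lem:corrugate} provides a pair $(\widetilde V_j,W_j)$ that steers to $V_{j+1}$. We take $\widetilde V_j$ so close to $V_j$ in $C^2$ that the preceding pair steers to $\widetilde V_j$. The functions $V_0$ and $V_L$ are not changed, so we obtain a cycle. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\begin{rem}[Stopping tests]
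In parts (ii) and (iii) of Theorem~\ref{thm:fail}, the corrections $u^{k+1}-u^k$ and their gradients decay geometrically. A stopping test based on them accepts the wrong limit. A residual test, such as the one in \cite[Section~7]{GGKTZ}, does not. Indeed, $G(D^2U_j)=0$, so for each $t>t_*$ the residual $u^k_t-F(D^2u^k)$ has spatial mean $1$ for all large $k$.
\end{rem}

\section{A Stopped Newton Iteration}\label{sec:stop}

In our examples, the Hessians stay bounded while their H\"older norms blow up. We now show that truncating these norms is enough for global convergence.

For $\tau\in[0,T]$, let $|\cdot|_\tau$ be the sum of the supremum norm and the parabolic $\alpha$-H\"older seminorm on $\R^n\times[0,\tau]$. Write $\Xi:=(Du,D^2u)$ and $\Xi^k:=(Du^k,D^2u^k)$, and fix $M\ge|\Xi|_T+1$. Given an admissible $u^k$, define
\[
\tau_k:=\max\{\tau\in[0,T]:|\Xi^k|_\tau\le M\},\qquad\widetilde\Xi^k(x,t):=\Xi^k(x,\min\{t,\tau_k\}).
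\]
The maximum exists because $\tau\mapsto|\Xi^k|_\tau$ is nondecreasing and left-continuous, and $|\Xi^k|_0=|\Xi|_0$. Clearly $|\widetilde\Xi^k|_T\le M$. The stopped Newton iterate $u^{k+1}\in X_T$ is the solution with initial data $g$ of the linear equation
\begin{equation}\label{eq:stopped}
u^{k+1}_t=F(x,\widetilde\Xi^k)+D_{(p,X)}F(x,\widetilde\Xi^k)\cdot(\Xi^{k+1}-\widetilde\Xi^k).
\end{equation}
When $\tau_k=T$, this is the Newton step \eqref{eq:newton}.

\begin{thm}[Global convergence of the stopped iteration]\label{thm:stop}
Let Assumption~\ref{A} hold, let $u\in X_T$ solve \eqref{eq:main}, and let $M\ge|\Xi|_T+1$. There are $k_0$ and $C$, depending only on $n,\alpha,T,F,M$, such that for every admissible $u^0$ the iterates \eqref{eq:stopped} satisfy
\[
\tau_k=T\quad\text{and}\quad\|u^k-u\|_{X_T}\le C\,2^{-2^{k-k_0}}\qquad\text{for all }k>k_0.
\]
\end{thm}

\begin{proof}
Set $E_k(\tau):=|\Xi^k-\Xi|_\tau$. The function $u^{k+1}-u$ has zero initial data. It solves a linear uniformly parabolic equation whose coefficients have H\"older norms bounded in terms of $M$. The source is
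\[
-\int_0^1(1-s)\,D^2_{(p,X)}F\bigl(x,\widetilde\Xi^k+s(\Xi-\widetilde\Xi^k)\bigr)[\Xi-\widetilde\Xi^k,\Xi-\widetilde\Xi^k]\,ds.
\]
The product rule and the Schauder estimate give $C_1\ge1$ such that
\begin{equation}\label{eq:tame}
E_{k+1}(\tau)\le C_1\,\|\widetilde\Xi^k-\Xi\|_{L^\infty(\R^n\times[0,\tau])}\,|\widetilde\Xi^k-\Xi|_\tau.
\end{equation}
The constant does not depend on $\tau$, since the source can be frozen after time $\tau$ without changing the solution up to that time. If $E_k(\tau)\le1$, then $\tau_k\ge\tau$, and \eqref{eq:tame} gives
\begin{equation}\label{eq:quad}
E_{k+1}(\tau)\le C_1E_k(\tau)^2.
\end{equation}

Let $\eta:=(16M^2C_1^3)^{-1}$, and define $h$ by $2Mh^{\alpha/2}=\eta$. Suppose that $E_k(\tau)\le\eta$, and let $\tau':=\min\{\tau+h,T\}$. Since $|\widetilde\Xi^k-\Xi|_T\le2M$, we have $|\widetilde\Xi^k-\Xi|\le2\eta$ up to time $\tau'$. By \eqref{eq:tame} and then \eqref{eq:quad},
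\[
E_{k+1}(\tau')\le4MC_1\eta\le1,\qquad E_{k+2}(\tau')\le16M^2C_1^3\eta^2=\eta.
\]
As $E_0(0)=0$, we obtain $E_{k_0}(T)\le\eta$ for $k_0:=2\lceil T/h\rceil$. Since $C_1\eta\le1/2$, estimate \eqref{eq:quad} gives $C_1E_k(T)\le2^{-2^{k-k_0}}$ and $\tau_k=T$ for all $k\ge k_0$. For these $k$, the Schauder estimate also gives $\|u^{k+1}-u\|_{X_T}\le CE_k(T)^2$, which completes the proof.
\end{proof}

\begin{cor}\label{cor:bounded}
Let Assumption~\ref{A} hold, and let $u\in X_T$ solve \eqref{eq:main}. A Newton sequence \eqref{eq:newton} with admissible $u^0$ converges to $u$ in $X_T$ if and only if it is bounded in $X_T$.
\end{cor}

\begin{proof}
A bounded Newton sequence coincides with the stopped sequence when $M$ is large, so Theorem~\ref{thm:stop} applies. The converse is clear.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFP} J.~Y. Bello Cruz, O.~P. Ferreira, and L.~F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. \emph{Comput. Optim. Appl.}, 65, 2016.

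\bibitem{Evans} L.~C. Evans. On solving certain nonlinear partial differential equations by accretive operator methods. \emph{Israel J. Math.}, 36, 1980.

\bibitem{GWZ} M.~J. Gander, S.-L. Wu, and T.~Zhou. Time parallelization for hyperbolic and parabolic problems. arXiv:2503.13526.

\bibitem{GGKTZ} D.~A. Gomes, X.~Guo, Y.~Kim, H.~V. Tran, and Y.~P. Zhang. Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678.

\bibitem{GTZ} X.~Guo, H.~V. Tran, and Y.~P. Zhang. Policy iteration for nonconvex viscous Hamilton--Jacobi equations. arXiv:2503.02159.

\bibitem{KS} E.~L. Kawecki and I.~Smears. Unified analysis of discontinuous Galerkin and $C^0$-interior penalty finite element methods for Hamilton--Jacobi--Bellman and Isaacs equations. arXiv:2006.07202.

\bibitem{KSS} B.~Kerimkulov, D.~\v Si\v ska, and \L.~Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM J. Control Optim.}, 58, 2020.

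\bibitem{Krylov} N.~V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. Amer. Math. Soc., 1996.

\bibitem{KrS} N.~V. Krylov and M.~V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 44, 1980.

\bibitem{LMR} B.~Laroche, P.~Martin, and P.~Rouchon. Motion planning for the heat equation. \emph{Internat. J. Robust Nonlinear Control}, 10, 2000.

\bibitem{Man} O.~L. Mangasarian. A generalized Newton method for absolute value equations. \emph{Optim. Lett.}, 3, 2009.

\bibitem{Miao} L.~Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607.

\bibitem{MS} S.~M\"uller and V.~\v Sver\'ak. Convex integration for Lipschitz mappings and counterexamples to regularity. \emph{Ann. of Math.}, 157, 2003.

\bibitem{NV} N.~Nadirashvili and S.~Vl\u adu\c t. Nonclassical solutions of fully nonlinear elliptic equations. \emph{Geom. Funct. Anal.}, 17, 2007.

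\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.

\bibitem{PA} M.~A. Pollatschek and B.~Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. \emph{Management Sci.}, 15, 1969.

\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.}, 4, 1979.

\bibitem{SS} I.~Smears and E.~S\"uli. Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients. \emph{SIAM J. Numer. Anal.}, 52, 2014.

\bibitem{vdW} J.~van der Wal. Discounted Markov games: generalized policy iteration method. \emph{J. Optim. Theory Appl.}, 25, 1978.

\end{thebibliography}

\end{document}
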